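# The number of sweeps of Jacobi-like algorithms for Hermitian and real normal matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of Jacobi's method grows with the requested accuracy, in exact arithmetic and with freely chosen pivots. A deterministic, adaptive strategy reduces the off-diagonal norm of every $n\times n$ Hermitian matrix $M$ to $\rho\|M\|_{\mathrm F}$ in $\log_2\log_2(2/\rho)+O(\log n)$ sweeps, where a sweep means $n(n-1)/2$ rotations. No assumption is made on the eigenvalue gaps. Conversely, there are symmetric matrices on which every pivot sequence needs $(\log_2\log_2(1/\rho)-O(\log n))/2.1$ sweeps. The worst-case complexity is therefore $\Theta(n^2\log\log(1/\rho))$ rotations for $\rho\le\exp(-n^C)$, with $C$ an absolute constant. Using the skew-symmetric part, we compute the real Schur form of every real normal matrix of even order in $O(n^2(\log n+\log\log(2/\rho)))$ real Jacobi-like steps. For $\rho\le\exp(-n^C)$, no ordering of Paardekooper or Zhou–Brent steps has a better worst-case order.

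## 1. Introduction

Jacobi's algorithm [10] has two kinds of convergence theory. The first is global. Annihilating the largest entry reaches the relative accuracy $\rho$ in $O(\log(1/\rho))$ sweeps, and random pivots give the same rate in expectation [5]. The second is local. Convergence becomes quadratic once the off-diagonal part is small compared with the gaps between distinct eigenvalues [20, 8]. Special orderings raise the order to $3^{4/5}$ per sweep [12], and a related result holds for Paardekooper's method for skew-symmetric matrices [15, 17].

The local theory gives no bound that is uniform in the spectrum, because a new cluster of eigenvalues can appear at every scale. The experiments of Shao and Nakatsukasa [18] show that clusters do slow down the greedy strategy. Brent and Luk [1] conjectured that $O(\log n)$ sweeps suffice for their parallel ordering, and recent complexity estimates assume a bounded number of sweeps [3]. Doubly logarithmic dependence on $\rho$ is known for algebraic eigenvalue algorithms [16]. For Jacobi's method, the best published gap-free bound that we know is $O(\log(1/\rho))$ sweeps.

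The same question arises in the algorithm of Mataigne and Absil [13] for real normal matrices, which builds on [14]. That algorithm block-diagonalizes the skew-symmetric part, detects the unresolved blocks and treats them separately. It then relies on a general method [2, 21] to pass from an error of about $\sqrt\rho$ to $\rho$. Its convergence theorem assumes that this last method converges. The cost of the last step, one or two sweeps, is an experimental observation.

In this paper, we show that the pattern of [13] (detect clusters, treat them separately, square the error between them) is provably fast when it is repeated at every scale. We also show that its dependence on $\rho$ cannot be improved. All results are for exact arithmetic.

- Every Hermitian matrix is diagonalized to relative accuracy $\rho$ in $\log_2\log_2(2/\rho)+O(\log n)$ sweeps of ordinary Jacobi rotations with adaptive pivots (Theorem 4.4). Choosing the pivots does not increase the order of the resulting operation bound.
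- Every real normal matrix of even order is brought to real Schur form, to relative accuracy $\rho$, in $O(n^2(\log n+\log\log(2/\rho)))$ real steps, with no unproved subroutine (Theorem 5.2).
- There is an ensemble of nearly diagonal symmetric matrices on which, with high probability, every pivot sequence needs $(\log_2\log_2(1/\rho)-O(\log n))/2.1$ sweeps (Theorem 6.1). This includes sequences chosen with full knowledge of the solution. On this ensemble, the order of convergence per sweep is almost surely at most $2+\sqrt5$.

In particular, $O(\log n)$ sweeps suffice for all $\rho\ge2^{-n}$. This is the count predicted in [1], although for adaptive pivots and not for the ordering considered there. The upper bound improves on the classical one when $\log(1/\rho)\gg\log n$. Its constants are large, and we make no claim about running times in practice.

Several ingredients have precedents. The estimate for a pass between clusters is a variant of Wilkinson's [20]. Our threshold inside a cluster resembles the relative criterion of Demmel and Veselić [4], and logarithmic potentials are used in [5]. Sutton [19] resolves clusters recursively with a black-box eigensolver. The new points are a cost bound for a cluster in terms of its numerical rank, the amortization of all work over pairs of eigenvalues, and the lower bound.

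**Organization of the paper.** Section 2 recalls the properties of a Jacobi rotation. Section 3 treats a single cluster, and Section 4 presents and analyzes the algorithm. Real normal matrices are considered in Section 5. The lower bound is proved in Section 6.

**Notation.** We write $\|\cdot\|$ for the Frobenius norm and $\operatorname{off}(M)$ for the norm of the off-diagonal part of $M$. The diagonal entries of a Hermitian matrix are $d_i$, and $d_{(1)}\le d_{(2)}\le\dots$ are their sorted values. Its eigenvalues are $\lambda_1\le\lambda_2\le\dots$. We set $p=n(n-1)/2$ and $J_2=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. The function $\operatorname{offschur}$ is the norm of the part outside the $2\times2$ diagonal blocks. Throughout, $n\ge2$ and $0<\rho<1$. Constants in $O(\cdot)$, and those named $C$, are absolute.

## 2. Jacobi rotations

Let $M$ be Hermitian, $a=|m_{ij}|$ and $d_i\ge d_j$. The *Jacobi rotation* with pivot $\{i,j\}$ is the plane unitary similarity that annihilates $m_{ij}$ with an angle $\theta\in[0,\pi/4]$. It satisfies $\tan2\theta=2a/(d_i-d_j)$, and it is the identity if $a=0$. Using the complementary angle only relabels $i$ and $j$. The following facts are standard.

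**Property 2.1.**

(a) The rotation decreases $\operatorname{off}(M)^2$ by $2a^2$.

(b) It replaces $d_i,d_j$ by $d_i+s,\ d_j-s$, where $0\le s\le a$ and $s(s+d_i-d_j)=a^2$.

(c) It changes the off-diagonal entries other than $m_{ij},m_{ji}$ by a matrix of norm at most $\theta\operatorname{off}(M)$. Moreover, $\theta\le a/(d_i-d_j)$.

We also use the Hoffman–Wielandt and Schur inequalities [9]:
$$\sum_l(\lambda_l-d_{(l)})^2\le\operatorname{off}(M)^2,\qquad \sum_lf(d_l)\le\sum_lf(\lambda_l)\quad\text{for convex }f.\tag{2.1}$$

## 3. Halving the off-diagonal norm of a cluster

The greedy strategy halves the off-diagonal norm of an $m\times m$ matrix in $O(m^2)$ rotations. This is too expensive when a large cluster sheds only a few eigenvalues at each scale. We show that $O(mk)$ rotations suffice if the matrix is close to a rank-$k$ perturbation of a multiple of the identity. The procedure does not need to know $k$.

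**Algorithm 3.1 (Halving).**

*Input:* a Hermitian matrix $M$ of order $m$.

1. Let $\omega=\operatorname{off}(M)>0$ and let $c$ be a median of the diagonal. Both stay fixed.
2. For $r=1,4,16,\dots$, as long as $\operatorname{off}(M)>\omega/2$:
   - Set $h=\omega\sqrt r/m$. For the current diagonal, define $w_i=h+\min\{|d_i-c|,\ \omega/\sqrt r\}$.
   - While some $i\ne j$ satisfy $|m_{ij}|^2>w_iw_j/(600r)$, rotate at $\{i,j\}$ and update $w_i,w_j$.

Progress on small diagonal entries is measured by the potential
$$\Psi(M)=\sum_i\psi(d_i-c),\qquad \psi(x)=\frac{|x|}h-\log\Big(1+\frac{|x|}h\Big).$$
The function $\psi$ is convex and $(1/h)$-Lipschitz.

**Lemma 3.1.** *Let $u=h+|d_i-c|$ and $v=h+|d_j-c|$. The Jacobi rotation at $\{i,j\}$ increases $\Psi$ by at least $a^2/(a+\sqrt{uv})^2$.*

*Proof.* Assume $c=0$ and $d_i\ge d_j$. Since $\psi'(x)=x/(h(h+|x|))$, for $x\ge y$ we have
$$\psi'(x)-\psi'(y)\ge\frac{x-y}{(h+|x|)(h+|y|)}.$$
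By Property 2.1(b), the increase is
$$\int_0^s\big(\psi'(d_i+t)-\psi'(d_j-t)\big)\,dt\ \ge\ \frac{s(d_i-d_j+s)}{(u+s)(v+s)}=\frac{a^2}{(u+s)(v+s)}.$$
From $|u-v|\le d_i-d_j$ we get $u+v\le d_i-d_j+2\sqrt{uv}$. Hence $(u+s)(v+s)\le uv+a^2+2a\sqrt{uv}$. ∎

**Lemma 3.2.** *Suppose there is $c_*\in\mathbb R$ such that, after $k$ eigenvalues of $M$ are discarded, the others satisfy $\sum|\lambda_l-c_*|\le\omega/2$. Then $k\ge1$, and Algorithm 3.1 stops after $O(mk)$ rotations. This remains true if each of its rotations is followed by one arbitrary Jacobi rotation.*

The hypothesis always holds with $k=m$, so the algorithm always stops.

*Proof.* If $k=0$, then $\omega\le\|M-c_*I\|\le\omega/2$, which is impossible.

Let $S$ be the set of sorted positions of the discarded eigenvalues, and let $T$ be its complement. At all times, the first inequality of (2.1) gives $\sum_S|\lambda_l-d_{(l)}|\le\sqrt k\,\omega$. The second, with $f(x)=|x-c_*|$, then gives
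$$\sum_T|d_{(l)}-c_*|\le\sum_l|\lambda_l-c_*|-\sum_S|d_{(l)}-c_*|\le\frac\omega2+\sqrt k\,\omega\le2\sqrt k\,\omega.\tag{3.1}$$
By the triangle inequality,
$$\sum_l|\lambda_l-d_{(l)}|\le4\sqrt k\,\omega.\tag{3.2}$$

*Termination.* Let $r\ge k$. We claim that $\sum_iw_i\le12\sqrt r\,\omega$ at all times.

If $k>m/4$, then $\sum_iw_i\le\sqrt r\,\omega+m\omega/\sqrt r\le5\sqrt r\,\omega$.

Now let $k\le m/4$. Initially, at least $m/2$ diagonal entries are at distance at least $|c-c_*|$ from $c_*$, and at least $m/4$ of them have positions in $T$. By (3.1), $m|c-c_*|\le8\sqrt k\,\omega$. Thus $\sum_T|d_{(l)}-c|\le10\sqrt k\,\omega$ at all times, and
$$\sum_iw_i\le\sqrt r\,\omega+k\omega/\sqrt r+10\sqrt k\,\omega\le12\sqrt r\,\omega.$$

When the inner loop ends for such an $r$, we have $\operatorname{off}(M)^2\le(\sum_iw_i)^2/(600r)<\omega^2/4$. So only values $r<4k$ occur.

*Number of rotations.* Fix $r$, and divide the selected pivots into two types.

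For the first type, $|d_i-c|$ or $|d_j-c|$ is at least $\omega/\sqrt r$. Then $w_iw_j\ge\omega^2/m$, so $a^2>\omega^2/(600mr)$. By Property 2.1(a), there are at most $300mr$ such pivots.

For the second type, $w_i=u$ and $w_j=v$. By Lemma 3.1, $\Psi$ increases by at least $(1+\sqrt{600r})^{-2}\ge1/(700r)$. No Jacobi rotation decreases $\Psi$. By (2.1) and (3.2), its total increase is at most $4\sqrt k\,\omega/h=4m\sqrt{k/r}$. So there are at most $2800\,m\sqrt{kr}$ such pivots.

Summing over $r=4^t<4k$ gives $O(mk)$. Additional Jacobi rotations affect none of these estimates. ∎

For each $r$, we scan the matrix once and store, for every row, the number of entries above the threshold. A rotation changes only two rows and two columns, together with their thresholds. Updating the counts and finding the next pivot therefore take $O(m)$ operations. The total cost of pivot selection is $O(m^2k)$.

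## 4. The algorithm

Algorithm 4.1 maintains a partition of the indices into *clusters*, which is only ever refined. The pairs $\{i,j\}$ separated by one refinement form a *layer*. Layers are disjoint, and there are at most $n-1$ of them. For a layer $B$, let $\|M\|_B$ be the norm of the entries $m_{ij},m_{ji}$ with $\{i,j\}\in B$. A *pass* over $B$ rotates once at each of its pairs, in any order.

**Algorithm 4.1 (Jacobi's method by layers).**

*Input:* a Hermitian matrix $M$ of order $n$, and $\rho$.

Set $K=100n^3$ and start with a single cluster. While $\operatorname{off}(M)>\rho\|M\|$, set $\delta=\operatorname{off}(M)$ and perform the following *phase*.

- **Step I.** Sort the diagonal entries of each cluster, and cut the cluster at every gap larger than $K\delta$. If a cut is made, record the newly separated pairs as a layer $B$ and set $\delta_B=\delta$.
- **Step II.** For each layer $B$, from the oldest to the youngest: if $\|M\|_B>\delta/(16n^2)$, make a pass over $B$.
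- **Step III.** For each cluster $\mathcal C$: if $\operatorname{off}(M_{\mathcal{CC}})>\delta/(4\sqrt n)$, run Algorithm 3.1 on $M_{\mathcal{CC}}$, applying its rotations to all of $M$.

### 4.1. Step I: Cuts are permanent

**Lemma 4.1.** *Each cluster occupies a fixed set of consecutive positions in the sorted diagonal. If $\{i,j\}\in B$, then $|d_i-d_j|\ge K\delta_B/2$ at all times after the creation of $B$.*

*Proof.* Argue by induction on the phases. Since clusters occupy consecutive positions, a gap $(\alpha,\beta)$ at which a cluster is cut contains no diagonal entry of $M$. By (2.1), no eigenvalue lies in $(\alpha+\delta,\beta-\delta)$.

All later iterates have off-diagonal norm at most $\delta$. Hence none of their diagonal entries lies in $(\alpha+2\delta,\beta-2\delta)$. This interval is longer than $(K-4)\delta\ge K\delta/2$. A rotation moves a diagonal entry by at most $\delta$, so no entry ever crosses it. ∎

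### 4.2. Step II: Each layer converges quadratically

**Lemma 4.2.** *Consider a phase with parameter $\delta$.*

(a) *Throughout step III, every layer satisfies $\|M\|_B\le\delta/(16n^2)$.*

(b) *The phase ends with $\operatorname{off}(M)\le3\delta/4$.*

(c) *If the phase makes a pass over $B$, then $\|M\|_B\le\delta^2/(32n^2\delta_B)$ at all times after that pass.*

*Proof.* Fix $B$, and call a rotation *relevant* if its pivot lies in $B$ or in an older layer. Any other rotation acts inside one cluster of the partition that created $B$. Since $B$ is a union of off-diagonal blocks of that partition, such a rotation preserves $\|M\|_B$.

Step II makes at most $p$ rotations, and their pivots satisfy $\sum a^2\le\delta^2/2$. Thus $\sum a\le n\delta/2$. By Lemma 4.1 and Property 2.1(c), a relevant rotation has $\theta\le2a/(K\delta_B)$. The relevant rotations of the phase therefore satisfy
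$$\sum\theta\operatorname{off}(M)\le\frac{n\delta^2}{K\delta_B}=\frac{\delta^2}{100n^2\delta_B}.\tag{4.1}$$

During a pass over $B$, track the norm of the entries already visited. Each entry is zero when it joins this set, and a rotation increases the norm by at most $\theta\operatorname{off}(M)$. At the end of the pass, $\|M\|_B$ is thus at most the right-hand side of (4.1).

Since $\delta\le\delta_B$, the bound in (a) holds once $B$ has been examined in step II, with or without a pass. No later rotation of the phase is relevant. This proves (a).

Let $\omega_{\mathcal C}=\operatorname{off}(M_{\mathcal{CC}})$ at the start of step III. At the end of the phase,
$$\operatorname{off}(M)^2\le\frac{n\delta^2}{256n^4}+\sum_{\mathcal C}\max\Big\{\frac{\delta^2}{16n},\frac{\omega_{\mathcal C}^2}4\Big\}\le\Big(\frac1{256}+\frac1{16}+\frac14\Big)\delta^2.$$
This proves (b).

After a pass, $\|M\|_B$ can increase only through relevant rotations, and by at most $\theta\operatorname{off}(M)$ each time. By (b), summing (4.1) over this phase and all later ones multiplies its right-hand side by at most $16/7$. Since $16/700<1/32$, (c) follows. ∎

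### 4.3. Step III: Charging rotations to pairs of eigenvalues

In a phase with parameter $\delta$, set $\eta=\delta/(16n^{3/2})$. Call a pair $l<l'$ *active* if
$$\eta<\lambda_{l'}-\lambda_l\le nK\delta.$$

**Lemma 4.3.** *If a phase has $P$ active pairs, then its step III makes $O(P)$ rotations and takes $O(nP+n^2)$ operations. If $P=0$, it does not call Algorithm 3.1.*

*Proof.* Let $\mathcal C$ be a cluster of size $m$ on which Algorithm 3.1 is called, and let $I$ be its set of sorted positions. After step I, its diagonal entries span at most $(m-1)K\delta$. By (2.1), $|\lambda_l-\lambda_{l'}|\le nK\delta$ for all $l,l'\in I$.

By Lemma 4.2(a), the part of $M$ outside the cluster blocks has norm at most $\eta$. By Weyl's inequality, the sorted eigenvalues $\mu_l$ of the block diagonal part satisfy $|\mu_l-\lambda_l|\le\eta$. The eigenvalues of each block lie within $\delta$ of its diagonal entries, and different clusters are more than $2\delta$ apart. So the eigenvalues of $M_{\mathcal{CC}}$ are exactly the $\mu_l$ with $l\in I$.

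Let $P_{\mathcal C}$ be the number of active pairs inside $I$. Some $l_*\in I$ belongs to only $k\le2P_{\mathcal C}/m$ of them. Put $c_*=\lambda_{l_*}$. All but $k$ of the eigenvalues of $M_{\mathcal{CC}}$ are within $2\eta$ of $c_*$. Their distances to $c_*$ sum to at most
$$2n\eta=\frac{\delta}{8\sqrt n}<\frac12\operatorname{off}(M_{\mathcal{CC}}).$$
By Lemma 3.2, $k\ge1$ and the call makes $O(mk)=O(P_{\mathcal C})$ rotations. It takes $O(nP_{\mathcal C})$ operations, including pivot selection. Summing over the clusters gives the claim. ∎

### 4.4. Complexity of the algorithm

**Theorem 4.4.** *In exact arithmetic, for every Hermitian matrix $M$ of order $n$ and every $\rho\in(0,1)$, Algorithm 4.1 reaches $\operatorname{off}(M)\le\rho\|M\|$ after at most*
$$\frac{n(n-1)}2\Big(\log_2\log_2\frac2\rho+C\log n\Big)\tag{4.2}$$
*Jacobi rotations. It uses $O(n^3(\log n+\log\log(2/\rho)))$ arithmetic operations, square roots and comparisons.*

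*Proof.* The algorithm stops by Lemma 4.2(b).

Fix a layer $B$, and let $x_t=\delta/\delta_B$ in the phase of its $t$-th pass. The test in step II and Lemma 4.2(c) give $x_{t+1}<x_t^2/2$. Since $x_1\le1$, we have $x_t\le2^{1-2^{t-1}}$. On the other hand, $x_t>\rho$, because $\delta>\rho\|M\|\ge\rho\delta_B$. Hence each layer receives at most $1+\log_2\log_2(2/\rho)$ passes. The layers are disjoint, so step II makes at most $p\,(1+\log_2\log_2(2/\rho))$ rotations in total.

A given pair of eigenvalues is active only while $\delta$ lies in an interval whose endpoints have ratio $1600\,n^{11/2}$. By Lemma 4.2(b), it is active in $O(\log n)$ phases. By Lemma 4.3, step III makes $O(p\log n)$ rotations in total. This proves (4.2).

Each rotation costs $O(n)$ operations, and each phase costs $O(n^2)$ more. It remains to count the phases. By Lemma 4.2(b), every phase contains a pass or a call of Algorithm 3.1. At most $n(1+\log_2\log_2(2/\rho))$ phases contain a pass. A call requires an active pair, and hence a gap $\lambda_{l+1}-\lambda_l$ in $(\eta/n,\,nK\delta]$. Each of the $n-1$ consecutive gaps lies in this interval during $O(\log n)$ phases. So $O(n\log n)$ phases contain a call. ∎

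## 5. Real normal matrices

In this section, $n=2q$ is even.

### 5.1. Half steps of Paardekooper's method

Let $\Omega$ be real and skew-symmetric, and define
$$U=I_q\otimes\frac1{\sqrt2}\begin{bmatrix}1&1\\-\mathrm i&\mathrm i\end{bmatrix},\qquad M=-\mathrm i\,U^*\Omega U.$$
The matrix $M$ is Hermitian, and a diagonal block $\sigma J_2$ of $\Omega$ becomes $\operatorname{diag}(\sigma,-\sigma)$. Thus $\operatorname{off}(M)=\operatorname{offschur}(\Omega)$.

Let $l\mapsto\bar l$ exchange the two indices of each block, and let $\Pi$ be the corresponding permutation matrix. Since $\overline U=U\Pi$ and $\Omega$ is real,
$$\overline M=-\Pi M\Pi.\tag{5.1}$$

Let $G$ be the Jacobi rotation of $M$ at $\{k,l\}$, with $l\ne\bar k$. By (5.1), its *mirror* $G'=\Pi\overline G\Pi$ is a Jacobi rotation at the disjoint pair $\{\bar k,\bar l\}$. The two rotations commute, so $R=UGG'U^*$ is real and orthogonal. It acts on four coordinates and is determined by the corresponding $4\times4$ submatrix of $\Omega$.

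We call the similarity by $R$ a *half step*. The half steps at $\{k,l\}$ and $\{k,\bar l\}$ together bring this submatrix to real Schur form, as one step of Paardekooper's method does [15]. They correspond to the two quaternion factors in Hacon's formulation [7].

**Theorem 5.1.** *In exact arithmetic, every real skew-symmetric matrix $\Omega$ of even order $n$ can be reduced to $\operatorname{offschur}(\Omega)\le\rho\|\Omega\|$ by a number of half steps bounded by (4.2). The operation bound of Theorem 4.4 also holds.*

*Proof.* Run Algorithm 4.1 on $M$, and follow each rotation by its mirror. Then (5.1) holds after every half step. In particular, $d_{\bar l}=-d_l$, so the partition and every layer are invariant under $l\mapsto\bar l$.

A pass visits the pairs of a layer two at a time. It skips the pairs $\{l,\bar l\}$, whose entries are zero when the pass starts. In step III, the mirror rotation acts either in the same cluster, which Lemma 3.2 allows, or inside another cluster. In the second case, it does not increase the off-diagonal norm of that cluster, and it preserves the spectrum of its block and the norms of all layers. The proofs of Section 4 therefore apply unchanged. ∎

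### 5.2. The real Schur form

Write a real normal matrix as $A=H+\Omega$, with $H$ symmetric and $\Omega$ skew-symmetric, so that $H\Omega=\Omega H$. We follow steps I, II.1 and II.2 of [13], with different pivots and tolerances. Squaring the tolerance adds only about one sweep to (4.2), and this makes steps II.3 and III of [13] unnecessary.

Apart from sign changes and relabeling, we use three kinds of real orthogonal similarities. Each is computed from a principal submatrix of the current $A$:

- half steps, from its skew-symmetric part;
- Jacobi rotations, from its symmetric part;
- ortho-symplectic rotations [6], from its symmetric skew-Hamiltonian part.

**Theorem 5.2.** *Let $A$ be a real normal matrix of even order $n$, and let $\rho\in(0,1)$. In exact arithmetic, $O(n^2(\log n+\log\log(2/\rho)))$ such steps produce an orthogonal matrix $Q$ with*
$$Q^\top AQ=S+E,\qquad\|E\|\le\rho\|A\|.$$
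*Here $S$ is block diagonal, with $2\times2$ blocks that are diagonal or of the form $xI_2+\sigma J_2$. The computation is deterministic and takes $O(n^3(\log n+\log\log(2/\rho)))$ operations.*

*Proof.* Assume $\|A\|=1$, and set $\tau=\rho/(2n^{3/2})$ and $\varepsilon=\rho\tau/8$. Apply Theorem 5.1 to $\Omega$ with tolerance $\varepsilon$, performing the similarities on $A$. After sign changes,
$$\Omega=\Sigma\otimes J_2+E_1,\qquad\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_q)\ge0,\qquad\|E_1\|\le\varepsilon.$$

Sort the numbers $0,\sigma_1,\dots,\sigma_q$ and cut them into groups at the gaps larger than $\tau$. Replace each $\sigma_k$ by the smallest number $\tilde\sigma_k$ of its group. The resulting matrix $\widetilde\Omega=\widetilde\Sigma\otimes J_2$ satisfies
$$\|\Omega-\widetilde\Omega\|\le\varepsilon+n^{3/2}\tau/2\le\rho/2.$$

Let $\widetilde H$ be the orthogonal projection of $H$ onto the matrices that commute with $\widetilde\Omega$. In the basis $U$, this projection removes the entries between indices with different values of $\pm\tilde\sigma_k$. For such indices, the values of $\pm\sigma_k$ differ by more than $\tau$. Since $H$ commutes with $\Omega$,
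$$\|H-\widetilde H\|\le\frac{\|[H,\Sigma\otimes J_2]\|}\tau=\frac{\|[H,E_1]\|}\tau\le\frac{2\varepsilon}\tau=\frac\rho4.$$

The matrix $\widetilde H$ has one diagonal block for each group. The block of the group containing $0$ is real symmetric. Every other block consists of $2\times2$ blocks $\alpha I_2+\beta J_2$. It is the symmetric skew-Hamiltonian part of the corresponding block of $A$, and it represents a Hermitian matrix of half the order, with entries $\alpha+\mathrm i\beta$.

Apply Theorem 4.4 with tolerance $\rho/4$ to each of these symmetric or Hermitian matrices. In real form, all the rotations commute with $\widetilde\Omega$. They therefore fix $\widetilde\Omega$ and commute with the projection, so they can be computed from the current $A$. They leave an off-diagonal part of $\widetilde H$ of norm at most $\rho/4$.

Take $S=\widetilde\Omega+\operatorname{diag}(\widetilde H)$. The three errors add up to at most $\rho$. Finally, $\log\log(2/\varepsilon)=\log\log(2/\rho)+O(\log n)$, which gives the stated costs. ∎

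**Remark 5.3.** The first stage uses a tolerance of order $\rho^2/n^{3/2}$. Theorem 5.2 is thus a complexity result. It does not assert backward stability in arithmetic with unit roundoff $\rho$.

## 6. A lower bound for all pivot sequences

An arbitrary pivot sequence might benefit from cancellations, which are hard to exclude entry by entry. We avoid this difficulty by evaluating each sequence on a matrix with only three coupled indices, where no cancellation can occur. Analyticity then transfers the bound to a random matrix, for all sequences at once.

Let $n\ge3$, $R=1/(1000n^2)$ and $\phi=(1+\sqrt5)/2$. Consider
$$M=\operatorname{diag}(1,2,\dots,n)+E,\tag{6.1}$$
where $E$ is real symmetric with zero diagonal. Its entries above the diagonal are independent and uniform in $[-R,R]$.

**Theorem 6.1.** *With probability at least $1-1/n$, the matrix (6.1) has the following property. For every $N\ge1$, every sequence of $N$ exact Jacobi rotations leaves*
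$$\operatorname{off}(M)\ge\exp\big(-C\,N\,\phi^{3N/p}\log^2n\big).\tag{6.2}$$
*In particular, for every $\rho\in(0,1/2)$, reaching $\operatorname{off}(M)\le\rho\|M\|$ requires at least*
$$\frac{p}{2.1}\Big(\log_2\log_2\frac1\rho-C\log n\Big)$$
*rotations. Moreover, almost surely, (6.2) holds for all sufficiently large $N$ and all sequences of length $N$.*

We use the following consequence of Cartan's minimum modulus theorem [11, Lecture 11].

**Lemma 6.2.** *Let $g$ be holomorphic near the disc $|z|\le6$, with $|g|\le1$ on the disc and $|g(0)|\ge e^{-\Lambda}$. For $0<\gamma<1$, the set of $t\in[0,1]$ with $|g(t)|<\exp(-C\Lambda\log(e/\gamma))$ has measure at most $\gamma$.*

*Proof of Theorem 6.1.* Fix a sequence $\pi$ of $N$ pivots.

*Analyticity.* Let $E$ be complex symmetric with zero diagonal and $\sum_{i<j}|e_{ij}|<1/100$. Define each rotation by the complex angle
$$\theta=\tfrac12\arctan\frac{2m_{ij}}{m_{ii}-m_{jj}}.$$
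For real $E$, this is the Jacobi rotation. Put $L=\sum_{i<j}|m_{ij}|$.

Suppose that $L\le1/100$ and $|m_{ii}-i|\le1/4$ for all $i$. With $a=|m_{ij}|$, we have $|\theta|\le3a$ and $|\cos\theta|+|\sin\theta|\le1+4a$. The new value of $L$ is at most
$$(1+4a)(L-a)\le L-a/2,$$
and the diagonal entries move by at most $a$. By induction, the moduli of all the pivots sum to at most $1/50$, and both suppositions persist. Every off-diagonal entry of the final matrix is therefore a holomorphic function of $E$ on this domain, bounded by $1$.

*A test matrix.* There are $p(n-2)/3$ triples of indices, and each pair lies in $n-2$ of them. So some triple contains at most $3N/p$ of the pivots of $\pi$, counted with repetition. Let $E_\pi$ have the value $R/2$ on two of the three pairs of this triple, and zero elsewhere.

Start from $E=E_\pi$. All rotations not contained in the triple are the identity. Inside the triple, exactly two of the three entries are nonzero at all times. If they are $b$ and $b'$, a rotation at $b$ replaces them, up to sign, by $b'\cos\theta$ and $b'\sin\theta$. Since $|\theta|\le0.03$ and the diagonal entries differ by at most $n$,
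$$|\cos\theta|\ge1/2,\qquad|\sin\theta|\ge|b|/(2n).$$

Let $y\le z$ be the two numbers $\log(2n/|b|)$ and $\log(2n/|b'|)$. Both exceed $\log2$. After the rotation, the smaller one is at most $z+\log2$ and the larger one is at most $y+z$. Since $\phi^2=\phi+1$, the quantity $V=y+\phi z$ satisfies
$$V_{\rm new}\le\phi V+\log2.$$
Initially $V=O(\log n)$. Hence some off-diagonal entry $f_\pi$ of the final matrix satisfies
$$|f_\pi(E_\pi)|\ge e^{-\Lambda},\qquad\Lambda=C\phi^{3N/p}\log n.$$

*Transfer to a random matrix.* The matrix $E_\pi$ is an interior point of the cube $[-R,R]^p$. A uniform point of this cube can be written as $E=E_\pi+t(Y-E_\pi)$, with $Y$ on the boundary. Conditionally on $Y$, the variable $t$ has density $pt^{p-1}\le p$ on $[0,1]$.

For $|z|\le6$, the entries of $E_\pi+z(Y-E_\pi)$ have modulus at most $13R$, and $13pR<1/100$. Lemma 6.2 thus applies to $g(z)=f_\pi(E_\pi+z(Y-E_\pi))$ and gives
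$$\Pr\big[\,|f_\pi(E)|<\exp(-C\Lambda\log(e/\gamma))\,\big]\le p\gamma.$$

Choose $\gamma=(2p)^{-N}/(np)$, so that $\log(e/\gamma)=O(N\log n)$. There are $p^N$ sequences of length $N$. So (6.2) fails for some such sequence with probability at most $2^{-N}/n$. Summing over $N$ proves the first claim, and the Borel–Cantelli lemma proves the last.

Finally, suppose that $N=sp$ rotations reach the accuracy $\rho$. We may assume $N\ge1$, since one more rotation does not increase $\operatorname{off}(M)$. As $\|M\|\le n^2$, (6.2) gives
$$\log_2\log_2(1/\rho)\le3s\log_2\phi+\log_2(1+s)+O(\log n)\le2.1\,s+O(\log n),$$
because $3\log_2\phi<2.09$. ∎

The last claim of Theorem 6.1 means that the order of convergence per sweep is almost surely at most $\phi^3=2+\sqrt5$, whatever the strategy. For fixed $n$, the ratio of the bounds in Theorems 4.4 and 6.1 tends to $2.1$ as $\rho\to0$.

**Corollary 6.3.** *For every $n\ge3$, there is a real normal matrix $A$ of order $2n$ with the following property. Consider any method that, in exact arithmetic, repeatedly selects two diagonal $2\times2$ blocks and brings the corresponding $4\times4$ submatrix to real Schur form. For every $\rho\in(0,1/2)$, it needs at least $\frac p{2.1}(\log_2\log_2(1/\rho)-C\log n)$ steps to reach $\operatorname{offschur}(A)\le\rho\|A\|$.*

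This covers the methods of Paardekooper [15] and of Zhou and Brent [21], under every ordering.

*Proof.* Take $A=M\otimes J_2$, where $M$ has the property in Theorem 6.1. Every $2\times2$ principal submatrix of every Jacobi iterate of $M$ has two distinct positive eigenvalues. The corresponding $4\times4$ skew-symmetric matrix therefore has exactly two invariant planes. Its real Schur bases are $G\otimes I_2$, with $G$ the Jacobi rotation, up to exchanging the planes and changing the orthonormal basis of each.

By induction, the iterates of $A$ are $M^{(t)}\otimes J_2$, up to a block permutation and a block diagonal orthogonal similarity. Here $M^{(t)}$ is obtained from $M$ by $t$ Jacobi rotations. These ambiguities preserve $\operatorname{offschur}$, and
$$\frac{\operatorname{offschur}(M^{(t)}\otimes J_2)}{\|A\|}=\frac{\operatorname{off}(M^{(t)})}{\|M\|}.$$
The claim follows from Theorem 6.1. ∎

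## 7. Conclusion

With adaptive pivots and exact arithmetic, the quadratic convergence of Jacobi's method is a global property. After a total of $O(\log n)$ sweeps spent inside clusters, each doubling of the number of digits costs one sweep, for every Hermitian matrix. No pivot sequence improves the worst-case cost per doubling by more than a factor $2.1$. Through the skew-symmetric part, the same order of complexity is achieved for real normal matrices of even order.

Our bounds match only for $\rho\le\exp(-n^C)$. We have not determined the optimal dependence on $n$ at lower accuracy, nor analyzed rounding errors or parallel depth.
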